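# Estimation of Concave Functions and Their Derivatives Along a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimation of a concave function of $d$ variables when the regressors are the positions of a single random walk. For every symmetric step distribution we show that, with high probability, the cone of concave functions restricted to $n$ positions has statistical dimension at most $C_d(\log n)^{2d+6}$. If the steps are also integrable and the errors are exogenous with covariance at most $\sigma^2I$, the in-sample mean squared error is at most $(\sigma^2V/n)^{2/3}+\sigma^2/n$ times a power of $\log n$. Here $V$ is the Jensen gap of the true function along the walk. Thus the power of $n$ does not depend on $d$, and neither tuning nor recurrence is needed. Gradients obey a similar bound, in a truncated loss, when the steps have a density. For Gaussian steps and errors, $d\ge3$ and $\sigma n^{-1/2}\le V\le\sigma n$, both bounds are minimax up to logarithms. We apply the results to Bernstein sieve estimators of cost functions, with log prices following a rescaled walk of finite variance. Under third-derivative bounds and positive demands, the estimated elasticities of substitution are uniformly consistent along the price path.

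**Keywords and Phrases:** concave regression, random walk, statistical dimension, Bernstein sieve, elasticities of substitution.

**JEL Classification:** C13, C14, C22.

## 1 Introduction

Aggregate cost functions are usually fitted to one history of prices. Chak, Madras and Smith (2001) proposed fitting them by least squares over monotone concave Bernstein polynomials, and studied the consistency of the fit and of its first two derivatives. Their theory assumes independent observations, and their derivative results require the interior of the support of the regressors to have probability one. Their simulations, by contrast, use a single collinear time series of prices. If such a series behaves like a random walk with three or more coordinates, it eventually leaves every bounded region, and its rescaled limit is a Brownian path with empty interior. What does concave least squares estimate from such data, and how well?

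One line of earlier work concerns regressors that fill a region. Seijo and Sen (2011) proved consistency, and Han and Wellner (2016) obtained risk bounds. For concave functions with a given Lipschitz bound on a convex body, the minimax squared error is of order $n^{-4/(d+4)}$. When $d\ge5$, least squares attains only $n^{-2/d}$ in the worst case [Kur, Gao, Guntuboyina and Sen (2024); X. Wang (2026) removes the logarithmic gaps]. Deb and Mukherjee (2024) treat stationary mixing regressors.

A second line concerns nonstationary regressors. The kernel methods of Karlsen, Myklebust and Tjøstheim (2007) and of Q. Wang and Phillips (2009) rely on repeated visits to the point of interest. The closest shape-restricted result we know is that of Bertail, Durot and Fernández (2024), for a monotone function of one Harris recurrent regressor. These results do not cover a transient walk.

We show that along a symmetric random walk the number of regressors affects the risk bound of concave least squares only through constants and logarithms. The reason is geometric. The values of all concave functions along the walk lie close to a subspace of polylogarithmic dimension. This holds without bounds on the functions or their slopes, and with constants that do not depend on the step distribution.

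For a Lipschitz concave function and steps of finite variance, the resulting squared error is $n^{-1/3}$ up to logarithms. If the steps are scaled by $n^{-1/2}$, it is $n^{-2/3}$ up to logarithms. The latter is the usual rate in two dimensions, and a Brownian path in $\mathbb R^d$, $d\ge2$, is two-dimensional. Local smoothers are known to exploit low intrinsic dimension for smooth functions [Bickel and Li (2007)]. Our estimator has no bandwidth, and the true function need not be smooth.

Several ideas are borrowed. The probabilistic input is a formula of Kabluchko, Vysotsky and Zaporozhets (2017) for convex hulls of random walks, which we combine with random thinning in the manner of Clarkson and Shor (1989). Bounding risk by the statistical dimensions of a product of cones follows Chatterjee, Guntuboyina and Sen (2015) and Bellec (2018). Our dyadic partitions are like those of Donoho (1997), and our risk bound has the form of Zhang's (2002) bound for isotonic regression.

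Section 2 sets up the model. Section 3 states the main results, Section 4 treats cost functions, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and the Estimators

We observe $(X_t,Y_t)$ for $t=1,\dots,n$, $n\ge3$, where

$$Y_t=h(X_t)+\epsilon_t,\qquad X_t=x_0+\xi_1+\cdots+\xi_t .$$

The function $h:\mathbb R^d\to\mathbb R$ is concave. The steps are independent copies of a vector $\xi$ that is *symmetric*, meaning that $\xi$ and $-\xi$ have the same law. This law may depend on $n$ and may be degenerate. With $X=(X_1,\dots,X_n)$, we assume that

$$E[\epsilon\mid X]=0,\qquad E[\epsilon\epsilon^{\top}\mid X]\le\sigma^2I_n$$

for some $\sigma>0$. The errors may therefore be heteroskedastic and serially correlated.

Throughout, $C$ and $c$ denote positive constants depending only on $d$ unless we say otherwise, and

$$L=\log n,\qquad \Lambda=L^{2d+6}.$$

An *interval* is a set of consecutive integers. For an interval $I\subset\{1,\dots,n\}$ put $|f|_I^2=\sum_{t\in I}f(X_t)^2$, and omit the subscript when $I=\{1,\dots,n\}$. Define

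$$K_I=\{(f(X_t))_{t\in I}: f:\mathbb R^d\to\mathbb R\text{ concave}\},\qquad Z_I=\sup_{v\in K_I,\ |v|\le1}\Big|\sum_{t\in I}\epsilon_tv_t\Big| .$$

A function that is concave only on the convex hull of the $X_t$ also gives a vector in $K_I$, because it agrees at these points with a minimum of finitely many affine functions. When $\epsilon$ is standard normal, $E[Z_I^2\mid X]$ bounds the *statistical dimension* of $K_I$, which is the same expectation without the absolute value [Amelunxen, Lotz, McCoy and Tropp (2014)].

Let $\hat h$ be any estimator that is concave on a convex set containing the $X_t$. Its excess residual sum of squares is

$$R=\Big(\sum_t\{Y_t-\hat h(X_t)\}^2-\sum_t\epsilon_t^2\Big)_+ .$$

Least squares over all concave functions has $R=0$. Suppose instead that $\hat h$ is least squares over a sieve of concave functions, and let $f_0$ be a member of the sieve that depends only on $X$. Then $R\le2|f_0-h|^2+\langle\epsilon,u\rangle^2$, where $u$ is a unit vector in the direction of $f_0-h$. Hence

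$$ER\le2E|f_0-h|^2+\sigma^2. \tag{1}$$

## 3 Rates for the Estimator and its First Derivatives

The first theorem describes the cone. It needs no moment assumption on the steps.

**Theorem 1:** *For every symmetric step distribution, the following holds with probability at least $1-Cn^{-2}$. For every interval $I\subset\{1,\dots,n\}$ and every integer $k\ge1$ there is a subspace $\mathcal E_k\subset\mathbb R^I$, depending on $X$ and of dimension at most $k$, such that*

$$\operatorname{dist}(v,\mathcal E_k)^2\le\frac{CL^{2d+4}}{k}\,|v|^2\quad\text{for all }v\in K_I . \tag{2}$$

*On this event, $E[Z_I^2\mid X]\le C\sigma^2\Lambda$ for every $I$.*

**Remark:** The power of the logarithm must grow with $d$. Suppose $\xi$ has a density. If $X_t$ is a vertex of the convex hull of the path, then the cone contains the negative of the $t$-th coordinate vector. So the statistical dimension is at least half the number of vertices. The expected number of vertices is asymptotic to $2L^{d-1}/(d-1)!$ [Kabluchko, Vysotsky and Zaporozhets (2017), Remark 1.4].

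When $E|\xi|<\infty$, define the *Jensen gap*

$$V=h(x_0)-Eh(X_n)\ \ge0,$$

and put

$$r_n=\Big(\frac{\sigma^2\Lambda V}{n}\Big)^{2/3}+\frac{\sigma^2\Lambda}{n}+\frac{ER}{n}.$$

**Theorem 2:** *If $\xi$ is symmetric, $E|\xi|<\infty$ and $V<\infty$, then*

$$\frac1n\sum_{t=1}^nE\{\hat h(X_t)-h(X_t)\}^2\le Cr_n .$$

**Remark:** Let $h$ be a fixed Lipschitz concave function, fix $\sigma$, and let $R=0$. For a fixed step law of finite variance, $V=O(\sqrt n)$ and the risk is $O(n^{-1/3}\Lambda^{2/3})$. If those steps are multiplied by $n^{-1/2}$, then $V=O(1)$ and the risk is $O(n^{-2/3}\Lambda^{2/3})$.

Next come the first derivatives, which for a cost function are the factor demands. Let $q_t$ and $\hat q_t$ be any supergradients of $h$ and $\hat h$ at $X_t$. If $\hat h$ has none there, $\hat q_t$ is arbitrary. Slopes at vertices of the convex hull can be arbitrarily large, so we truncate the loss.

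**Theorem 3:** *In addition to the assumptions of Theorem 2, suppose that $\xi$ has a density, and let $\kappa=\min_{|\theta|=1}E\min\{1,(\theta\cdot\xi)^2\}>0$. Then*

$$\frac1n\sum_{t=1}^nE\min\{\sigma,|\hat q_t-q_t|\}\le\frac{Cr_n}{\kappa\sigma}.$$

**Remark:** Take the two cases of the previous remark, with a step density. In the first, the bound is $O(n^{-1/3}\Lambda^{2/3})$. In the second, we apply the theorem in the coordinates $\sqrt n\,x$. The mean gradient error in the original units, truncated at $\sigma\sqrt n$, is then $O(n^{-1/6}\Lambda^{2/3})$.

The next theorem shows that these rates are optimal up to logarithms, and that smoothness cannot take the place of concavity.

**Theorem 4:** *Let $d\ge3$, let $\xi$ be standard normal, and let $\epsilon\sim N(0,\sigma^2I_n)$ be independent of $X$. Consider arbitrary estimators of $h(X_t)$ and $q_t$.*

*(a) Let $0<V_0\le\sigma n$. Over concave $h$ with $V\le V_0$, the worst-case risk is at least $c(\sigma^2V_0/n)^{2/3}$ for the loss in Theorem 2, and at least $c\sigma^{-1}(\sigma^2V_0/n)^{2/3}$ for the loss in Theorem 3.*

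*(b) Drop concavity. There are constants $C_0,C_1,\dots$ such that, over smooth $h$ whose derivatives of each order $k$ are bounded by $C_k\sigma$, the worst-case risk for the loss in Theorem 2 is at least $c\sigma^2$ for every $n$.*

For $\sigma n^{-1/2}\le V_0\le\sigma n$ and $R=0$, part (a) matches Theorems 2 and 3 to within a factor $C\Lambda$.

## 4 Cost Functions and Elasticities of Substitution

We now return to the estimator of Chak, Madras and Smith. Let $P_t$ be a vector of $d$ prices relative to a numeraire, with

$$P_t=\exp(X_t)\ \text{ coordinatewise},\qquad X_t=x_0+n^{-1/2}(\eta_1+\cdots+\eta_t).$$

The $\eta_t$ are independent, with a fixed symmetric law and a finite nonsingular covariance matrix $\Sigma$. In this section $Y_t=h(P_t)+\epsilon_t$, where $h:[0,\infty)^d\to[0,H]$ is continuous, non-decreasing and concave. The errors are as in Section 2, with $\sigma$ fixed.

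Let $Q=\prod_i[0,b_i]$, where $b_i=\max_tP_{it}$. The sieve consists of the tensor-product Bernstein polynomials on $Q$, of given degrees, that are non-decreasing and concave, take values in $[0,H]$, and have third partial derivatives bounded by $A\le\infty$. Let $\hat h$ be least squares over this sieve. The degrees may depend on the prices. We ask only that

$$\text{the sieve contains some }f_0\text{ with }\sup_Q|f_0-h|\le n^{-1/3}. \tag{3}$$

There is no upper limit on the degrees.

**Theorem 5:** *Assume (3).*

*(a) We have $n^{-1}\sum_tE\{\hat h(P_t)-h(P_t)\}^2=O(n^{-2/3}\Lambda^{2/3})$.*

*(b) Suppose that $h$ is $C^3$, with third partial derivatives bounded by $D<A<\infty$. Then*

$$\max_{t\le n}|\nabla^j\hat h(P_t)-\nabla^jh(P_t)|\to0\quad\text{in probability},\qquad j=0,1,2 .$$

*If also the demands $\partial_ih$ and $h-x\cdot\nabla h$ are positive on the open orthant, then the estimated Allen–Uzawa elasticities at $P_1,\dots,P_n$ are uniformly consistent in probability.*

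*Condition (3) holds for all sufficiently large degrees if $A=\infty$, and also under the hypotheses of (b).*

Thus elasticities can be recovered from costs alone along one price path, for any fixed number of inputs.

## 5 Conclusion

Along a symmetric random walk, concavity alone reduces $n$ fitted values to a cone of polylogarithmic statistical dimension. The rates for the function and its gradient follow from this fact. Our losses are measured at the observed regressors, and we make no claim about points far from the path. The exact power of $\log n$ in the statistical dimension, which lies between $d-1$ and $2d+6$ for steps with a density, remains open. So does the extension of Theorem 1 to asymmetric steps.

## Appendix

**Lemma 1** [Kabluchko, Vysotsky and Zaporozhets (2017), Theorem 2.1 and Remark 2.2]: *Take two independent walks in $\mathbb R^d$ started at $0$, with $l\ge1$ and $r\ge1$ i.i.d. symmetric steps having a density. Let $B$ be a sum of independent Bernoulli variables with means $\frac12,\frac14,\dots,\frac1{2l}$ and $\frac12,\frac14,\dots,\frac1{2r}$. The probability that $0$ is outside the convex hull of the $l+r$ partial sums is $2\sum_{j\ge0}\Pr(B=d-1-2j)$.*

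Since $\prod_{i\le l}(1-\frac1{2i})\le l^{-1/2}$ and $\Pr(B=j)\le\Pr(B=0)\{C\log(l+r+1)\}^j$, this probability is at most

$$C\{\log(l+r+1)\}^{d-1}(lr)^{-1/2}. \tag{A.1}$$

In Lemmas 2–5, $\xi$ is symmetric and has a density, and the walk is extended to all integer times.

We first define a norm whose unit ball represents a typical displacement over $m$ steps. Let $\psi(\theta)=E\min\{1,(\theta\cdot\xi)^2\}$. This function is continuous, vanishes at $0$ and tends to $1$ at infinity. So for $m\ge2$ the set $\Theta_m=\{\psi\le1/m\}$ is a compact neighbourhood of $0$. Choose $\theta_1,\dots,\theta_d\in\Theta_m$ maximizing $|\det(\theta_1,\dots,\theta_d)|$, and set

$$\|x\|_m=\max_i|\theta_i\cdot x| .$$

The dual norm is $\|\sum_ic_i\theta_i\|_m^*=\sum_i|c_i|$. By Cramer's rule and maximality, $\|\theta\|_m^*\le d$ for all $\theta\in\Theta_m$.

**Lemma 2:** *(a) For $0<\delta\le1$ and integers $b\ge0$,*

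$$\Pr\Big(\max_{j\le b}\|\xi_1+\cdots+\xi_j\|_m>\delta\Big)\le\frac{db}{m\delta^2}.$$

*(b) Let $\zeta=\xi_1+\cdots+\xi_\nu$, where $\nu$ is independent of the steps and geometric on $\{1,2,\dots\}$ with success probability $p=1/(2m)$. If $\|\theta\|_m^*=1$, then $\Pr(\theta\cdot\zeta<-1/(4d))\ge1/50$.*

**Proof:** (a) Truncate $\theta_i\cdot\xi$ at $\pm\delta$ by setting larger values to zero. The truncated variable has mean zero by symmetry. A union bound and Kolmogorov's inequality bound the probability for $\theta_i$ by $b\psi(\theta_i/\delta)\le b\psi(\theta_i)/\delta^2$. Now sum over $i$.

(b) The vector $\theta'=2d\theta$ is outside $\Theta_m$. Since $1-\sin x/x\ge\min\{1,x^2\}/7$,

$$\int_0^1\{1-E\cos(s\theta'\cdot\xi)\}\,ds\ge\frac{\psi(\theta')}7>\frac1{7m}.$$

So for some $s\in(0,1]$ the integrand $u$ is at least $1/(7m)$. Summing a geometric series gives

$$1-E\cos(s\theta'\cdot\zeta)=\frac{u}{p+(1-p)u}\ge\frac{u}{p+u}\ge\frac29 .$$

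The left side is at most $\frac18+2\Pr(|\theta'\cdot\zeta|>\frac12)$. By symmetry, $\Pr(\theta'\cdot\zeta<-\frac12)\ge\frac7{288}>\frac1{50}$. □

Call a time $t\in I$ *$(m,\rho)$-exposed in $I$* if there is a $\theta$ with $\|\theta\|_m^*=1$ such that

$$\#\{u\in I:\theta\cdot(X_u-X_t)>\rho\}<m .$$

Such a time is also $(m,\rho)$-exposed in every subinterval containing it. The event depends only on the steps between times in $I$.

**Lemma 3:** *For integers $0\le l,r\le n$ put $\beta=L^{d-1}\{(1+l/m)(1+r/m)\}^{-1/2}$.*

*(a) A given time $t$ is $(m,4)$-exposed in $[t-l,t+r]$ with probability at most $C\beta$.*

*(b) Let $[a,a']$ contain at most $m$ times. The probability that one of them is $(m,1)$-exposed in $[a-l,a'+r]$ is at most $C\beta$.*

**Proof:** (a) Mark each time other than $t$ independently with probability $1/(2m)$. The displacements from $X_t$ at successive marks to the left and to the right form two independent walks with steps distributed as $\zeta$. Keep their first $l'=\lfloor l/(16m)\rfloor$ and $r'=\lfloor r/(16m)\rfloor$ steps.

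Fix a path on which $t$ is exposed, and a witness $\theta$. With probability at least $1/2$, none of the fewer than $m$ exceptional times is marked. By Markov's inequality, the retained marks on each side leave $[t-l,t+r]$ with probability at most $1/8$. So with conditional probability at least $1/4$, every partial sum $x$ of the two walks satisfies $\theta\cdot x\le4$.

Prefix each walk with $k=16d$ fresh copies of $\zeta$. By Lemma 2(b), with probability at least $50^{-2k}$ every fresh step has $\theta\cdot\zeta<-1/(4d)$. Then all partial sums of both lengthened walks have $\theta\cdot x<0$, so $0$ is outside their convex hull.

Unconditionally, the lengthened walks satisfy the hypotheses of Lemma 1. Hence $\frac14 50^{-2k}\Pr(t\text{ is exposed})$ is at most the bound (A.1) with lengths $l'+k$ and $r'+k$. That bound is at most $C\beta$.

(b) Let $\tau_0=a$, and let $\tau_{i+1}$ be the first $u>\tau_i$ with $\|X_u-X_{\tau_i}\|_m>1$. Let $\mathcal A_i$ be the event that $\tau_i\le a'$ and $\tau_i$ is $(m,2)$-exposed in $[a-l,a'+r]$. The event in (b) is contained in $\bigcup_i\mathcal A_i$.

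Fix $i$, put $b=\lfloor m/(2d)\rfloor$, and form a walk $X'$ by inserting $b$ fresh steps just after time $\tau_i$. By the strong Markov property $X'$ has the same law as $X$, and it has the same $\tau_0,\dots,\tau_i$. By Lemma 2(a), with probability at least $1/2$, independently of $X$, all partial sums of the inserted steps have norm at most $1$.

Suppose that this happens and that $\mathcal A_i$ holds. Each of the $b+1$ times $t\in[\tau_i,\tau_i+b]$ then precedes $\tau_{i+1}(X')$. Each is also $(m,4)$-exposed for $X'$ in $[a-l,a'+b+r]$, with the same witness. Indeed, $X'_t$ is within $1$ of $X_{\tau_i}$, each old point has moved by at most $1$, and the inserted points are within $2$ of $X'_t$. Taking expectations,

$$\frac{b+1}2\Pr(\mathcal A_i)\le\sum_{t=a}^{a'+b}\Pr\big(\tau_i\le t<\tau_{i+1},\ t\text{ is }(m,4)\text{-exposed in }[t-l,t+r]\big).$$

Sum over $i$ and use (a). This gives $\sum_i\Pr(\mathcal A_i)\le2(m+b)C\beta/(b+1)\le8dC\beta$. □

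Let $M$ be the least power of $2$ exceeding $n$. A *scale* is one of $2,4,\dots,M$. The *$m$-blocks* of $I$ are obtained by cutting $I$ from the left into intervals of $m$ times, the last possibly shorter.

**Lemma 4:** *There is a number $N$ with $1\le N\le CL^{d+1}$ and an event $\mathcal G$ of probability at least $1-Cn^{-2}$ on which the following hold for all scales $m$ and all intervals $I\subset\{1,\dots,n\}$.*

*(a) At most $N$ of the $m$-blocks of $I$ contain a time that is $(m,1)$-exposed in $I$.*

*(b) If $I$ has at most $2m$ times and $j\ge0$ is an integer with $4^j\le n$, then $I$ can be cut into at most $C(4^j+L)$ intervals on each of which the path has $\|\cdot\|_m$-diameter at most $2^{-j}$.*

**Proof:** There are at most $Cn^2L^2$ choices of $(I,m,j)$. It suffices to bound each failure probability by $n^{-10}$.

(a) Let $I$ have $J$ blocks, of which $U$ contain an exposed time. For block indices $j_1<\cdots<j_k$ put

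$$g_0=j_1,\qquad g_i=j_{i+1}-j_i\ \ (0<i<k),\qquad g_k=J+1-j_k .$$

Enlarge block $j_i$ by $\lfloor(g_{i-1}-1)/2\rfloor$ blocks on the left and $\lfloor(g_i-1)/2\rfloor$ blocks on the right. The added blocks have full length, and the enlarged intervals are disjoint. Exposure in $I$ implies exposure in the enlarged interval, and these latter events are independent. Since $1+\lfloor(g-1)/2\rfloor\ge g/2$, Lemma 3(b) bounds the probability that all $k$ blocks contain exposed times by

$$(CL^{d-1})^k\prod_{i=1}^k(g_{i-1}g_i)^{-1/2}=(CL^{d-1})^k(g_0g_k)^{-1/2}\prod_{i=1}^{k-1}g_i^{-1}.$$

Given $g_1,\dots,g_{k-1}$, the sum $g_0+g_k$ is fixed, so the sum of $(g_0g_k)^{-1/2}$ over $g_0$ is at most $4$. Each remaining sum is at most $2L$. Hence $E\binom Uk\le(C'L^d)^k$ for some $C'\ge1$ depending only on $d$. For integers $N\ge k$,

$$\Pr(U\ge N)\le E\tbinom Uk\Big/\tbinom Nk\le(C'L^dk/N)^k .$$

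Take $k=\lceil10L\rceil$ and $N=\lceil eC'L^dk\rceil$.

(b) Put $\delta=2^{-j-1}$, and start a new interval whenever the path is farther than $\delta$ from the first point of the current one. The gaps between these times are i.i.d. By Lemma 2(a), each is at least $m\delta^2/(2d)$ with probability at least $1/2$. At most $16d\,4^j$ such long gaps fit into $2m$ steps. By Hoeffding's inequality, the first $\lceil C(4^j+L)\rceil$ gaps include more than this many long ones, except with probability $n^{-10}$. □

Work on $\mathcal G$ and fix $I$. Every $t\in I$ is $(M,1)$-exposed in $I$, since $M>n$. For $m=1,2,4,\dots,M/2$, let the *layer* $I_m$ consist of the times for which $2m$ is the least scale at which they are $(\,\cdot\,,1)$-exposed in $I$. These at most $CL$ layers partition $I$. By Lemma 4(a), $I_m$ lies in at most $N$ blocks of length at most $2m$, so $\#I_m\le2mN$.

**Lemma 5:** *Let $m\ge2$, let $f$ be concave on the convex hull of $\{X_u:u\in I\}$, and put $F=f+m^{-1/2}|f|_I$. For $t\in I_m$, the point $X_t$ is interior to this hull, and every supergradient $q$ of $f$ at $X_t$ satisfies*

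$$\|q\|_m^*\le F(X_t). \tag{A.2}$$

*Moreover,*

$$\sum_{t\in I_m}F(X_t)^2\le6N|f|_I^2. \tag{A.3}$$

**Proof:** Let $\|z-X_t\|_m\le1$. Since $t$ is not $(m,1)$-exposed, for every $\theta\ne0$ at least $m$ times $u\in I$ satisfy $\theta\cdot X_u>\theta\cdot z$. Thus $z$ is interior to the hull, and $f$ has a supergradient at $z$. Take $\theta$ to be its negative, or any $\theta\neq0$ if it vanishes. Then $f(X_u)\le f(z)$ for at least $m$ times $u$. If $f(z)<0$, it follows that $mf(z)^2\le|f|_I^2$. In either case $F(z)\ge0$.

Consequently $0\le F(X_t)+q\cdot(z-X_t)$ for all such $z$, which is (A.2). Finally, the sum in (A.3) is at most $2|f|_I^2+2(\#I_m/m)|f|_I^2\le6N|f|_I^2$. □

**Proof of Theorem 1:** First let $\xi$ have a density, and work on $\mathcal G$. Fix $I$ and $j\ge0$ with $4^j\le n$. We partition $I$ into cells. The times in $I_1$ are singletons. For $m\ge2$, Lemma 4 lets us cut $I_m$ into at most $CN(4^j+L)$ cells on which the path has $\|\cdot\|_m$-diameter at most $2^{-j}$. The total number of cells is at most $CNL(4^j+L)$.

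Let $f$ be concave, and let $s,t$ lie in the same cell $T\subset I_m$, $m\ge2$. Applying (A.2) at both points gives

$$|f(X_s)-f(X_t)|\le2^{-j}\max\{F(X_s),F(X_t)\}.$$

If $\bar f_T$ denotes the mean of $f$ over the cell, then

$$\sum_{t\in T}\{f(X_t)-\bar f_T\}^2=\frac1{2\,\#T}\sum_{s,t\in T}\{f(X_s)-f(X_t)\}^2\le4^{-j}\sum_{t\in T}F(X_t)^2 .$$

Sum over cells and layers, using (A.3). For some $C''\ge1$ depending only on $d$, the vectors constant on cells form a space of dimension at most $C''NL(4^j+L)$, and every $v\in K_I$ has squared distance at most $C''NL4^{-j}|v|^2$ from it.

If $k\ge n$, take $\mathcal E_k=\mathbb R^I$. If $k<8C''NL^2$, take $\mathcal E_k=\{0\}$. Otherwise choose the largest $j$ with $2C''NL4^j\le k$. Then $L<4^j\le n$, the dimension is at most $k$, and the squared distance is at most $8(C''NL)^2|v|^2/k$. Since $NL\le CL^{d+2}$, (2) holds in all cases.

For a general symmetric $\xi$, add an independent $N(0,\delta^2I_d)$ vector to each step. The set of configurations $(x_1,\dots,x_n)$ satisfying (2) for all $I$ and $k$ is closed. Indeed, along a convergent sequence of configurations we can extract convergent subspaces, and each concave function on $\mathbb R^d$ is continuous. The constants do not depend on the law, so the portmanteau theorem gives the same probability bound as $\delta\to0$.

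It remains to bound $Z_I$. Let $\Pi_j$ be the projection onto $\mathcal E_1+\mathcal E_4+\cdots+\mathcal E_{4^j}$, whose rank is at most $2\cdot4^j$, and put $\Pi_{-1}=0$. We may take $\Pi_j$ to be the identity once $4^j\ge n$. For $v\in K_I$ with $|v|\le1$, (2) gives $|(\Pi_j-\Pi_{j-1})v|\le CL^{d+2}2^{-j}$. Therefore

$$Z_I\le CL^{d+2}\sum_{0\le j\le CL}2^{-j}|\Pi_j\epsilon| .$$

Since $E[|\Pi_j\epsilon|^2\mid X]\le2\cdot4^j\sigma^2$, Minkowski's inequality gives $E[Z_I^2\mid X]\le C\sigma^2L^{2d+6}$. □

**Proof of Theorem 2:** Put $\lambda=\sigma\sqrt\Lambda$. For $m=1,2,4,\dots,M$, the dyadic intervals of order $m$ are the nonempty sets $(jm,(j+1)m]\cap\{1,\dots,n\}$. For such an interval $I$, with first time $s$ and last time $s'$, let $\ell_I$ be an affine function supporting $h$ at $X_s$, chosen measurably. Put

$$D_I=\max_{t\in I}(\ell_I-h)(X_t).$$

Start from the interval of order $M$, and replace an interval of order $m$ by its nonempty dyadic halves whenever $mD_I^2>\lambda^2$. Intervals of order $1$ have $D_I=0$, so the process stops. The resulting partition $\pi$ depends only on $X$, and $|h-\ell_I|_I\le\lambda$ for each $I\in\pi$.

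Given $X_s$, the process $(\ell_I-h)(X_t)$, $s\le t\le s'$, is a non-negative submartingale. Doob's inequality, applied conditionally, gives

$$\Pr(D_I>x)\le\frac{Eh(X_s)-Eh(X_{s'})}{x}.$$

Since $Eh(X_t)$ is non-increasing in $t$, the numerators sum to at most $V$ over the intervals of any one order. So the expected number of intervals of order $m$ that are split is at most $\min\{3n/m,\ V\sqrt m/\lambda\}$. Summing over dyadic $m$ gives

$$E\,\#\pi\le1+Cn^{1/3}(V/\lambda)^{2/3},\qquad\text{so}\qquad\lambda^2E\,\#\pi\le Cnr_n . \tag{A.4}$$

Define $w\in\mathbb R^n$ by $w_t=\ell_I(X_t)$ for $t\in I\in\pi$. Identify $h$ and $\hat h$ with their vectors of values, and put $\Delta=|\hat h-h|$ and $Z^2=\sum_{I\in\pi}Z_I^2$. On each $I\in\pi$, both $\hat h-w$ and $h-w$ belong to $K_I$. By the definition of $R$ and the Cauchy–Schwarz inequality,

$$\Delta^2\le2\langle\epsilon,\hat h-w\rangle-2\langle\epsilon,h-w\rangle+R\le2Z(\Delta+2|h-w|)+R .$$

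Hence

$$\Delta^2\le8Z^2+4|h-w|^2+2R\le8Z^2+4\lambda^2\#\pi+2R .$$

On the event of Theorem 1, $E[Z^2\mid X]\le C\lambda^2\#\pi$. Off that event, $Z^2\le|\epsilon|^2$, which contributes at most $C\sigma^2/n$ to $EZ^2$. Now (A.4) gives $E\Delta^2\le Cnr_n$. □

**Proof of Theorem 3:** Work on $\mathcal G$, and let $f$ be as in Lemma 5, with supergradients $p_t$ at $X_t$. We have $\psi(\theta)\ge\kappa\min\{1,|\theta|^2\}$. So if $m>1/\kappa$, every vector in $\Theta_m$ has length at most $(\kappa m)^{-1/2}$, and hence $|p|\le(\kappa m)^{-1/2}\|p\|_m^*$ for all $p$. By (A.2), (A.3) and the Cauchy–Schwarz inequality,

$$\sum_{t\in I_m}|p_t|\le(\kappa m)^{-1/2}\sqrt{2mN}\sqrt{6N}\,|f|_I\le4\kappa^{-1/2}N|f|_I .$$

The layers with $m\le1/\kappa$, which include $I_1$, contain at most $4N/\kappa$ times. Thus

$$\sum_{t\in I}\min\{\sigma,|p_t|\}\le C\kappa^{-1}N(\sigma+L|f|_I).$$

Apply this to $\hat h-\ell_I$ and to $h-\ell_I$ for each $I\in\pi$. Note that

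$$|\hat h-\ell_I|_I+|h-\ell_I|_I\le|\hat h-h|_I+2\lambda\le3\lambda+|\hat h-h|_I^2/\lambda .$$

Since $\sigma\le\lambda$, the triangle inequality for the truncated distance gives

$$\sum_{t=1}^n\min\{\sigma,|\hat q_t-q_t|\}\le\frac{CNL}{\kappa\lambda}\,(\lambda^2\#\pi+\Delta^2).$$

Take expectations, using (A.4), Theorem 2 and $NL/\lambda\le C/\sigma$. The complement of $\mathcal G$ contributes at most $C\sigma/n\le Cnr_n/\sigma$. □

**Proof of Theorem 4:** (a) Fix a smooth nonzero $\phi$ supported in $(0,1)^d$, with $|\phi|$, $|\nabla\phi|$ and the operator norm of $\nabla^2\phi$ all at most $1$. Put $a=V_0/(2dn)$ and $b=(\sigma/a)^{1/3}\ge1$. Let $U$ be uniform on $[0,1]^d$ and let $\omega_z$, $z\in\mathbb Z^d$, be independent random signs, all independent of $(X,\epsilon)$. Define

$$h(x)=-a|x|^2+ab^2\sum_z\omega_z\,\phi(x/b-U-z).$$

The Hessian lies between $-3aI_d$ and $-aI_d$. So $h$ is concave and $V\le3adn/2\le V_0$.

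Fix $t$, and write $X_t/b-U=z+y$ with $z\in\mathbb Z^d$ and $y\in[0,1)^d$. Then $y$ is uniform and independent of $X$. Reveal $X$, $U$ and all signs except $\omega_z$. Let $n_t$ be the number of times $u\le n$ with $|X_u-X_t|\le b\sqrt d$. Since $d\ge3$,

$$En_t\le1+2\sum_{j\ge1}\min\{1,C(b^2/j)^{d/2}\}\le Cb^2 .$$

So $n_t\le2Cb^2$ on an event of probability at least $1/2$ that is independent of $y$. On this event the two possible conditional means of $Y$ are at distance at most $2ab^2\sqrt{n_t}$, which is at most a constant times $ab^3=\sigma$. The two Gaussian laws therefore have overlap at least $c$.

The two possible values of $h(X_t)$ differ by $2ab^2|\phi(y)|$, and those of $q_t$ differ by $2ab|\nabla\phi(y)|$. Also $ab\le\sigma$. By the two-point bound, the Bayes risks at time $t$ are at least $ca^2b^4=c\sigma^{4/3}a^{2/3}$ and $cab=c\sigma^{1/3}a^{2/3}$ respectively. Average over $t$.

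(b) Omit the term $-a|x|^2$, take $a=\sigma$ and $b=1$, and repeat the argument. □

**Proof of Theorem 5:** We first check the assertion about (3). If $A=\infty$, replace $h$ by a smooth average of its translates $h(\cdot+z)$ over small positive $z$. This preserves the range, monotonicity and concavity, and changes $h$ arbitrarily little on $Q$. Under (b), leave $h$ unchanged.

Now take a convex combination with small weight on $H(1-|b-x|^2/|b|^2)$. The result has negative definite Hessian on $Q$, and under (b) its third derivatives are bounded by $D<A$. Its Bernstein polynomials are non-decreasing and take values in $[0,H]$. For a $C^3$ function on a box, these polynomials converge uniformly together with their derivatives up to order three [Kingsley (1951); Veretennikov and Veretennikova (2015)]. So they belong to the sieve for all large degrees.

(a) Extend each member $f$ of the sieve to the orthant by $f(\min\{x,b\})$, with the minimum taken coordinatewise. The extension is concave and non-decreasing, with values in $[0,H]$. For any such function, including $h$, a supergradient $q$ at $x=e^s$ satisfies $q\ge0$ and $q\cdot x\le f(x)-f(0)\le H$. So for $|z|\le1$,

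$$f(e^{s+z})+f(e^{s-z})-2f(e^s)\le\sum_iq_ix_i(2\cosh z_i-2)\le2H|z|^2 .$$

It follows that the continuous function $\tilde f(s)=f(e^s)-H|s|^2$ is concave on $\mathbb R^d$.

Subtract $H|X_t|^2$ from $Y_t$. Residuals and estimation errors are unchanged, and we are in the setting of Theorem 2 with true function $\tilde h$. Its Jensen gap is at most $H(1+\operatorname{tr}\Sigma)$. By (1) and (3), $ER/n\le2n^{-2/3}+\sigma^2/n$. This proves (a).

(b) Put $g=\hat h-h$, whose third partial derivatives are bounded by $2A$ on $Q$. Fix $u\in[0,1)$, and let

$$s=\lfloor un\rfloor+1,\qquad m=\lfloor n^{9/10}\rfloor,\qquad\delta=\sqrt{m/n},\qquad z_j=(P_{s+j}-P_s)/\delta\quad(0\le j<m).$$

By Donsker's theorem, the process $v\mapsto z_{\lfloor vm\rfloor}$ converges in law to $\operatorname{diag}(p)W$. Here $W$ is Brownian motion with covariance $\Sigma$, and $p$ is an independent vector with positive coordinates.

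The empirical Gram matrix of the monomials of degree at most two at the $z_j$ therefore converges in law to the Gram matrix along this limiting path. The limit is almost surely positive definite. To see this, evaluate the monomials at as many distinct positive times as there are monomials. The positions at these times have a joint density, so the determinant of the evaluations is almost surely nonzero.

Let $T$ be the Taylor polynomial of degree two of $z\mapsto g(P_s+\delta z)$ at $0$. By (a), and because $\delta^6$ is of order $n^{-3/10}$,

$$\frac1m\sum_jT(z_j)^2\le\frac2m\sum_{t=1}^ng(P_t)^2+CA^2\delta^6\max_j|z_j|^6=O_P(\delta^6).$$

So the coefficients of $T$ are $O_P(\delta^3)$. That is, $\nabla^jg(P_s)=O_P(\delta^{3-j})=o_P(1)$ for $j=0,1,2$.

Apply this at $u=0,1/k,\dots,(k-1)/k$. Let $\gamma_{n,k}$ be the largest movement of the prices over $\lceil n/k\rceil$ steps. Taylor's formula gives

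$$\max_t|\nabla^jg(P_t)|\le o_P(1)+CA(\gamma_{n,k}+\gamma_{n,k}^3),\qquad j=0,1,2 .$$

By the tightness in Donsker's theorem, $\gamma_{n,k}\to0$ in probability as $n\to\infty$ and then $k\to\infty$. This proves the uniform convergence.

Finally, the unit cost function is $\mathcal C(w)=w_{d+1}h(w_1/w_{d+1},\dots,w_d/w_{d+1})$. Its elasticities $\mathcal C\,\mathcal C_{ij}/(\mathcal C_i\mathcal C_j)$ are continuous functions of $(x,h,\nabla h,\nabla^2h)$ wherever the demands are positive. With probability arbitrarily close to one, the price path stays in a fixed compact subset of the open orthant. The last claim follows by uniform continuity. □

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014), "Living on the Edge: Phase Transitions in Convex Programs with Random Data," *Information and Inference*, 3, 224–294.

Bellec, P. C. (2018), "Sharp Oracle Inequalities for Least Squares Estimators in Shape Restricted Regression," *Annals of Statistics*, 46, 745–780.

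Bertail, P., Durot, C. and Fernández, C. (2024), "Harris Recurrent Markov Chains and Nonlinear Monotone Cointegrated Models," arXiv:2407.05294.

Bickel, P. J. and Li, B. (2007), "Local Polynomial Regression on Unknown Manifolds," *IMS Lecture Notes–Monograph Series*, 54, 177–186.

Chak, P. M., Madras, N. and Smith, J. B. (2001), "Consistent Estimation of Shape-Restricted Functions and Their Derivatives," working paper, York University.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2015), "On Risk Bounds in Isotonic and Other Shape Restricted Regression Problems," *Annals of Statistics*, 43, 1774–1800.

Clarkson, K. L. and Shor, P. W. (1989), "Applications of Random Sampling in Computational Geometry, II," *Discrete and Computational Geometry*, 4, 387–421.

Deb, N. and Mukherjee, D. (2024), "Trade-off Between Dependence and Complexity for Nonparametric Learning: An Empirical Process Approach," arXiv:2401.08978.

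Donoho, D. L. (1997), "CART and Best-Ortho-Basis: A Connection," *Annals of Statistics*, 25, 1870–1911.

Han, Q. and Wellner, J. A. (2016), "Multivariate Convex Regression: Global Risk Bounds and Adaptation," arXiv:1601.06844.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017), "Convex Hulls of Random Walks: Expected Number of Faces and Face Probabilities," *Advances in Mathematics*, 320, 595–629; arXiv:1612.00249.

Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007), "Nonparametric Estimation in a Nonlinear Cointegration Type Model," *Annals of Statistics*, 35, 252–299.

Kingsley, E. H. (1951), "Bernstein Polynomials for Functions of Two Variables of Class $C^{(k)}$," *Proceedings of the American Mathematical Society*, 2, 64–71.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024), "Convex Regression in Multidimensions: Suboptimality of Least Squares Estimators," *Annals of Statistics*, 52; arXiv:2006.02044.

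Seijo, E. and Sen, B. (2011), "Nonparametric Least Squares Estimation of a Multivariate Convex Regression Function," *Annals of Statistics*, 39, 1633–1657.

Veretennikov, A. and Veretennikova, E. (2015), "On Convergence of Partial Derivatives of Multivariate Bernstein Polynomials," arXiv:1507.05235.

Wang, Q. and Phillips, P. C. B. (2009), "Structural Nonparametric Cointegrating Regression," *Econometrica*, 77, 1901–1948.

Wang, X. (2026), "Risk and Bias of Least Squares in Convex and Lipschitz Regression," arXiv:2612.35456.

Zhang, C.-H. (2002), "Risk Bounds in Isotonic Regression," *Annals of Statistics*, 30, 528–555.
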